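# Learning via Queries, Using Only Finite Automata

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A learner that may ask quantified questions about a set can obtain facts that no finite sample would reveal. Gasarch and Smith [8] formalized such learners and showed that their power depends on the language in which the questions are posed. With plus and times, one machine learns every recursive function. Their main theorem [8, Theorem 23] says that with successor and less than, no machine learns all the recursive sets, however many quantifiers it uses. This paper gives a short, self-contained proof of that theorem. The proof also allows plus in the questions.

The original argument translates questions into ω-automata by Büchi's theorem [3]. It then uses a normal form for ω-regular languages, a test for uncountability, and a lemma that splits uncountable languages. These support a construction with three interleaved substages and a default set. Gasarch, Pleszkoch and Solovay [7] extended the theorem to plus by way of a new decidability result for Presburger arithmetic. Gasarch and Hird [5] found an easier proof of that extension by reducing it to the second order language of successor, where ω-automata apply. Stephan [12] studied these query languages in the presence of oracles, and Gasarch and Lee [6] showed how to carry separations from passive inference over to query inference.

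We also reduce the problem to passive inference. We choose sets so sparse that every question about them can be answered from finitely many data, and then apply Gold's argument for forcing mind changes [9] (see also [1]). The only facts about automata needed for the main theorem are the product and subset constructions on finite strings. The proof uses no ω-automata, quantifier elimination or previously known decision procedure. Each stage of the diagonalization is a single search.

Several other ideas are borrowed. Reading numbers in binary to turn formulas with plus into automata is due to Büchi [2], and its use for query inference underlies [5]. Shortening the gaps between factorials is the contraction method of Elgot and Rabin [4]. Automata that read a fixed set on an extra track are known as automata with advice [10]. The decidability statement in Lemma 3 could be derived by the methods of [3,4], and is close to Semenov's results on sparse predicates [11]. Our contribution is the direct induction of Lemma 2 and the short route it gives to the theorem. By contracting gaps at each quantifier, the induction keeps every automaton deterministic and every input finite. Negation, the hard case for ω-automata, then becomes trivial.

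## II. Technical Summary

We use the model of [8]. A subset of $\mathbb N$ is identified with its characteristic function and with its characteristic sequence. A *question* is a first order sentence over $\mathbb N$ built from equality, numerals, a symbol $\mathcal F$ for the unknown function, and the auxiliary symbols of the query language. A language is named by its auxiliary symbols. Thus $[S,<]$ has successor and less than, and $[+,S,<]$ has plus as well.

A *query inference machine* (QIM) is a total algorithm that, given the answers to its earlier questions, produces a new question and possibly a program as its guess. It *learns* a set $A$ if, when its questions about $A$ are answered correctly, its guesses converge to a program for $A$. A class belongs to $QEX[L]$ if a single QIM with query language $L$ learns all of its members. The class belongs to $QEX_c[L]$ if this can be done with at most $c$ changes of guess. $EX$ is defined in the same way for machines that just read the values $A(0),A(1),\ldots$.

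Let $\mathcal R_{0,1}$ be the class of recursive sets. The main result is the following.

1. $\mathcal R_{0,1}\notin QEX[+,S,<]$. In particular, $\mathcal R_{0,1}\notin QEX[S,<]$.

This contains Theorems 13 and 23 of [8] and the main theorem of [7]. Two other known results follow from the same construction. The first contains Theorem 18 of [8] (see also [7]).

2. $EX-QEX_c[+,S,<]\neq\emptyset$ for every $c$.

The second concerns questions that also quantify over sets (see [5,8]). It is the only result for which we cite Büchi's theorem, and nothing else depends on it.

3. $\mathcal R_{0,1}\notin QEX[2^{\rm nd},S,<]$.

## III. Definitions and technical lemmas

Call $B$ *thin* if it is an infinite subset of the factorials $\{1,2,6,24,\ldots\}$. The sets presented to the learner will be
$$\widehat B=\{2^n : n\in B\}$$
for thin $B$. If $B$ is recursive, then so is $\widehat B$.

For $\vec a=(a_1,\ldots,a_k)\in\mathbb N^k$, let $W_n(B,\vec a)$ be the string of length $n$ over $\{0,1\}^{k+1}$ whose letter at position $i$, for $0\le i<n$, is
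$$\bigl(B(i),\ \mathrm{bit}_i(a_1),\ \ldots,\ \mathrm{bit}_i(a_k)\bigr).$$
Here $\mathrm{bit}_i(a)$ is the coefficient of $2^i$ in the binary expansion of $a$. Once the digits of $\vec a$ run out, the only letters that occur are $\mathbf 0=(0,0,\ldots,0)$ and $\mathbf 1=(1,0,\ldots,0)$.

Let $D$ be a deterministic finite automaton (DFA) over this alphabet, with $r$ states. Put
$$p=r!\qquad\text{and}\qquad z=\mathbf 1\mathbf 0^{p-1}.$$
Call a state *safe* if $D$, started in that state, accepts $z^j$ for every $j\ge0$. The safe states can be computed, since it suffices to check $j<r$.

**LEMMA 1.** Suppose $B$ is thin, $n\in B$, $n\ge p$, and every $a_i<2^n$. Then $D$ is in a safe state after reading $W_n(B,\vec a)$ iff $D$ accepts $W_m(B,\vec a)$ for all $m\in B$ with $m\ge n$.

*Proof:* From any state, reading $\mathbf 0$'s brings $D$ within $r-1$ steps to a cycle of length at most $r$. This length divides $p$, and $p-1\ge r-1$. Hence:

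$(*)$ If $d$ is a positive multiple of $p$, then $\mathbf 1\mathbf 0^{d-1}$ and $z$ have the same effect on every state.

Let $n=n_0<n_1<\cdots$ be the members of $B$ from $n$ on. They are factorials no smaller than $r!$, so all are multiples of $p$. Also,
$$W_{n_{j+1}}(B,\vec a)=W_{n_j}(B,\vec a)\,\mathbf 1\mathbf 0^{\,n_{j+1}-n_j-1}.$$
By $(*)$, for every $j$ the strings $W_{n_j}(B,\vec a)$ and $W_n(B,\vec a)z^j$ lead to the same state. The lemma follows. ☒

Say that $D$ *evaluates* a formula $\psi(x_1,\ldots,x_k)$ if, for each thin $B$ and each $\vec a$, the equivalence
$$D\text{ accepts }W_n(B,\vec a)\iff \widehat B\models\psi(\vec a)$$
holds for all but finitely many $n\in B$. The exceptions may depend on $B$ and $\vec a$.

**LEMMA 2.** Given a formula of $[+,S,<]$, one can effectively find a DFA that evaluates it.

*Proof:* Equality, $S$ and $<$ are definable from plus and numerals. Since the unknown function is $\{0,1\}$ valued, $\mathcal F(x)=y$ is definable from $\mathcal F(x)=1$ and numerals. After naming subterms by new variables, we may therefore assume that the formula is built by $\neg$, $\wedge$ and $\exists$ from atoms of the forms
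$$x=c,\qquad x+y=w,\qquad \mathcal F(x)=1,$$
where $c$ is a numeral. We use induction on the formula.

*Atoms.* For $x=c$, check that the track of $x$ consists of the digits of $c$ followed by zeros. For $x+y=w$, check the addition digit by digit, keeping the carry in the state. For $\mathcal F(x)=1$, check that the track of $x$ has exactly one 1 and that the track of $B$ has a 1 in the same position. Each test is correct once all the digits have been read.

*Connectives.* For $\neg$, exchange accepting and rejecting states. For $\wedge$, take the product automaton.

*The quantifier.* Let $D$ evaluate $\theta(\vec x,y)$, and let $p$ be as above. Form a nondeterministic automaton that simulates $D$, guesses the track of $y$, and accepts if it ends in a *safe* state of $D$. Let $D'$ be the equivalent DFA given by the subset construction.

Fix a thin $B$ and a tuple $\vec a$. Consider any $n\in B$ with $n\ge p$ and every $a_i<2^n$. By Lemma 1, $D'$ accepts $W_n(B,\vec a)$ iff

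$(**)$ there is a $b<2^n$ such that $D$ accepts $W_m(B,\vec a,b)$ for all $m\in B$ with $m\ge n$.

If $(**)$ holds for even one such $n$, then its witness $b$ satisfies $\widehat B\models\theta(\vec a,b)$, because $D$ evaluates $\theta$ and $B$ is infinite. Conversely, if $\widehat B\models\theta(\vec a,b)$ for some $b$, then this $b$ witnesses $(**)$ for all sufficiently large $n\in B$. Hence $D'$ evaluates $\exists y\,\theta(\vec x,y)$. ☒

**LEMMA 3.** There is a single algorithm that, given a question $\psi$ of $[+,S,<]$ and an oracle for any thin $B$, decides whether $\widehat B\models\psi$.

*Proof:* Find a DFA $D$ that evaluates $\psi$, and its number $p$. By Lemma 1, $\widehat B\models\psi$ iff there is an $n\in B$ with $n\ge p$ such that $W_n(B)$ takes $D$ to a safe state. Search for such an $n$, and in parallel run the corresponding search for $\neg\psi$. Exactly one search succeeds, and it gives the answer. ☒

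## IV. Asking questions using plus, successor and less than

Lemma 3 lets us simulate both the learner and its teacher from the data alone. It remains to force infinitely many mind changes.

**THEOREM 4.** $\mathcal R_{0,1}\notin QEX[+,S,<]$. Hence $\mathcal R_{0,1}\notin QEX[S,<]$.

*Proof:* Suppose the QIM $M$ learns every recursive set. For thin $B$, let $G^B(t)$ be the latest guess of $M$ after it has received correct answers to its first $t$ questions about $\widehat B$. If there has been no guess, let $G^B(t)=\bot$. By Lemma 3, one oracle algorithm computes $G^B(t)$ for all thin $B$ and all $t$.

For a finite binary string $\tau$, write $G^\tau(t)=e$ if this algorithm, with $\tau$ as its oracle, halts with output $e$ without reading beyond $\tau$. In that case $G^B(t)=e$ for every thin $B$ extending $\tau$.

Call a string *admissible* if its 1's occur only at factorial positions. For admissible $\sigma$, let $\sigma^+$ be the recursive thin set that begins with $\sigma$ and contains every factorial $\ge|\sigma|$. We build admissible strings $\sigma_s$, starting with the empty string $\sigma_0$.

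*Begin stage $s$.* By dovetailing, search for a number $t>s$ and an admissible extension $\tau$ of $\sigma_s$, with more 1's than $\sigma_s$, such that $G^\tau(s)$ and $G^\tau(t)$ are defined and different. Let $\sigma_{s+1}$ be the first $\tau$ found.

*End stage $s$.*

To see that the search succeeds, take an initial segment $\rho$ of $\sigma_s^+$ that extends $\sigma_s$ and is long enough for $e=G^\rho(s)$ to be defined. Two distinct recursive thin sets extend $\rho$, namely $\rho^+$ and the result of deleting from $\rho^+$ its least member $\ge|\rho|$. For at least one of them, call it $C$, the value $e$ is not a program for $\widehat C$. Since $M$ learns $\widehat C$, we have $G^C(t)\ne e$ for some $t>s$. Any sufficiently long initial segment of $C$ will serve as $\tau$.

Thus every stage ends, and $B=\bigcup_s\sigma_s$ is recursive and thin. For every $s$ there is a $t>s$ with $G^B(t)\ne G^B(s)$. So $M$ does not converge on the recursive set $\widehat B$, a contradiction. ☒

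This completes the proof of the main theorem. The construction used the success of $M$ on very few sets, and this observation gives the result on mind changes.

**COROLLARY 5.** $EX-QEX_c[+,S,<]\ne\emptyset$ for every $c$.

*Proof:* Let $\mathcal C$ consist of the sets $\widehat C$ for which $C$ is thin and omits only finitely many factorials. A passive machine learns $\mathcal C$ by guessing that the omissions it has seen are the only ones.

Suppose a QIM $M$ learns $\mathcal C$. The sets $\widehat C$ used in the last proof belong to $\mathcal C$, so the construction again gives a $B$ such that $M$ changes its guess infinitely often on $\widehat B$. The first $c+1$ changes are computed from some $\sigma_s$. They therefore also occur on $\widehat{\sigma_s^+}$, which is in $\mathcal C$. ☒

## V. Asking questions using set quantifiers

For the language $[2^{\rm nd},S,<]$ we use Büchi's theorem [3] in the following form. From a question $\psi$ about a set, one can compute a nondeterministic finite automaton $N$ such that $A\models\psi$ iff some run of $N$ on the characteristic sequence of $A$ enters accepting states infinitely often. The rest is the contraction argument of [4].

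**THEOREM 6.** $\mathcal R_{0,1}\notin QEX[2^{\rm nd},S,<]$.

*Proof:* It suffices to decide $B\models\psi$ uniformly from $\psi$ and an oracle for a thin $B$. The proof of Theorem 4 then applies with each thin set itself as the target.

Compute $N$ from $\psi$. The *profile* of a finite string records, for each pair of states of $N$, whether the string can lead from the first to the second, and whether it can do so while entering an accepting state. The profile of $u$ effectively determines those of $u0$ and $u1$, so the profiles are the states of a DFA. Take $p$ and $z$ for this DFA. By $(*)$, the strings $10^{d-1}$ and $z$ have the same profile whenever $d$ is a positive multiple of $p$.

Find an $n\in B$ with $n\ge p$. After $W_n(B)$, the sequence $B$ consists of blocks $10^{d-1}$ of this kind. Replacing each block by one with the same profile does not affect acceptance. Hence $B\models\psi$ iff $N$ accepts $W_n(B)zzz\cdots$.

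To decide this, view the profile of $z$ as a directed graph on the states of $N$, and mark the edges that can be traversed while entering an accepting state. Check whether a cycle with a marked edge is reachable from a state that $N$ can reach on $W_n(B)$. ☒

## VI. Conclusions

On the sets $\widehat B$, a teacher who answers questions in $[+,S,<]$ supplies nothing that the learner could not compute from the data. There are still enough of these sets for Gold's diagonalization, and the theorem of Gasarch and Smith follows.

The auxiliary symbols enter the proof of Theorem 4 only through the atoms of Lemma 2. The theorem therefore remains true if we add finitely many relations that are recognized by DFAs reading zero-padded binary expansions in parallel. One example is "$x$ is a power of 2," which was treated in [5]. Multiplication is not such a relation, and by [8] adding it makes every recursive function learnable.
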